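\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\Cs}{C_{\rm sum}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Sum Capacity of a 2 $\times$ 2 Interference Network at High SNR:
A Vanishing Gap for Almost All Gains in an Open Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The real 2 $\times$ 2 Gaussian interference network carries 6 messages and has the
same sum capacity as the $X$ channel. For almost all fixed gains, this sum capacity
grows as $\frac23\log P$ with the power $P$. We determine it to within $o(1)$ as
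$P\to\infty$, for almost every point of an open set of gains and power ratios. The
set meets the low, mixed, and strong interference regimes, and contains the
symmetric channels with cross gain $4/5\le h^2\le5/4$, $h^2\ne1$. For almost all
symmetric channels with $1/2\le h^2\le2$, the limiting gap between our bounds is
below 0.004 bit. The scheme aligns each pair of interfering signals on a random
lattice that spans about two thirds of the time slots. The converse uses an inverse
theorem for the entropy power inequality that is uniform in the block length. It
shows that alignment costs at least $4/9$ bit of sum rate at high SNR.
\end{abstract}

\section{Introduction}
In the Interference Network (IN) of Carleial \cite{carleial}, every transmitter has
an independent message for every non-empty subset of the receivers. The
2 $\times$ 2 IN therefore has 6 messages. It includes the interference channel
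(2 messages) and the $X$ channel (4 messages).

Sridhar and Bhashyam \cite{SB} studied the sum rate of the 2 $\times$ 2 Gaussian IN
(GIN) inside a rate region of Han--Kobayashi type \cite{HK}, and found which
messages are needed in each interference regime. Much less is known about the sum
capacity itself. It is known under noisy interference \cite{AV,HCJ}, and close
bounds for part of the mixed regime are given in \cite{KB}. For fixed non-zero
gains, these results cease to apply, or to be close, once the power is large.

At high power, interference alignment \cite{MMK,JS} is required. For almost all real
gains, the sum capacity is $\frac23\log P+o(\log P)$ \cite{real}. Niesen and
Maddah-Ali \cite{NM} reduced the error to a constant for gains outside an outage
set. That set depends on the SNR, and the constant grows as its measure shrinks. To
our knowledge, the constant term of the sum capacity has not been found for any
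fixed real channel with $4/3$ degrees of freedom. This term decides which of the
many alignment schemes is the best one.

In this paper, the gains are real and fixed, and the two powers grow in a fixed
ratio. We obtain the following results: (1) An achievable sum rate that holds for
almost all gains. It uses lattices that span only about $2/3$ of the signal
dimensions. (2) An upper bound for all non-zero gains. It is $4/9$ bit below the
bound given by the entropy power inequality (EPI). (3) The sum capacity to within
$o(1)$, for almost every channel in an open set described in
Section~\ref{sec:cap}. For example, consider equal powers $P$ and equal cross gains
$h$. For almost every $h$ with $4/5\le h^2\le5/4$, the sum capacity in bits is
\[
\frac23\log_2\big((1+h^2)P\big)-\frac49
+\frac19\log_2\!\big[(1+\omega z)^2(1-\omega^2)(1-z^2)\big]+o(1),
\]
where $\omega=|1-h^2|/(1+h^2)$ and $z=(\sqrt{1+8\omega^2}-1)/(4\omega)$.

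The main tool is Lemma~\ref{lem:inv}. Informally, two codebooks that align at one
receiver and can be separated at the other lie close to a common subspace, and they
exceed the EPI by half a bit for each dimension of it. Related inverse theorems are
due to Tao \cite{Tao}, Hochman \cite{Hoch}, and Gowers, Green, Manners and Tao
\cite{GGMT}. Here we need the sharp constant, in the presence of noise and uniformly
in the dimension. Our proof uses the Stam--Blachman projection argument
\cite{Blachman} and Brown's Hermite expansion argument \cite{Brown}. Error
covariance matrices were used to study stability of the EPI in \cite{EM}. The
achievable scheme combines real interference alignment \cite{real} with dithered
Gaussian shaping of lattices \cite{CDL}.

\section{Gaussian Interference Network}
The GIN in standard form is
\begin{equation}
Y_1=X_1+h_2X_2+Z_1,\qquad Y_2=h_1X_1+X_2+Z_2,
\end{equation}
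where $Z_1,Z_2\sim N(0,1)$, the gains $h_1,h_2$ are real and non-zero, and $Tx_i$
has average power at most $P_i$. We also write $h_{ji}$ for the gain from $Tx_i$ to
$Rx_j$. Each transmitter has a direct private, a cross private, and a common
message. Let $\Cs$ be the supremum of the sum of the 6 rates. A common message can
be relabeled as a private one without changing this sum. Hence we may assume that
$Tx_i$ has a message $A_i$ for $Rx_1$ and a message $B_i$ for $Rx_2$. Let $R_A$ and
$R_B$ be the total rates of $A=(A_1,A_2)$ and $B=(B_1,B_2)$.

Throughout, $P_1$ and $P_2$ are fixed positive multiples of $P$, and $P\to\infty$.
Logarithms are natural, and $\log^+x=\max(\log x,0)$. For a pair of transmit powers
$p=(p_1,p_2)$, define
\[
S_{ji}=h_{ji}^2p_i,\qquad T_j=S_{j1}+S_{j2},\qquad
f(p)=\log(T_1T_2),\qquad \mu_j(p)=\log\frac{T_j}{\sqrt{S_{j1}S_{j2}}}.
\]
Note that $\mu_j\ge\log2$, with equality when $S_{j1}=S_{j2}$.

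Let $\lambda=h_1h_2$. We say that $\lambda$ is of \textit{Roth type} if, for every
$\eta>0$, there is a $c_\eta>0$ such that
\begin{equation}
|q_1+\lambda q_2|\ge c_\eta\max(|q_1|,|q_2|)^{-1-\eta}
\quad\text{for all }(q_1,q_2)\in\mathbb{Z}^2\setminus\{0\}.
\label{roth}
\end{equation}
Almost every real number is of Roth type, and so is every irrational algebraic
number \cite{Roth}. This condition is used only for achievability.

\section{Achievable Sum Rate}
We divide time into three nearly equal parts. Only $B$ is sent in the first part,
with power pair $\beta$. Only $A$ is sent in the second, with power pair $\alpha$.
Both are sent in the third, with power pairs $\beta'$ and $\alpha'$.

\begin{theorem}\label{thm:ach}
Let $\lambda$ be of Roth type. Let the entries of $\alpha,\alpha',\beta,\beta'$ be
fixed positive multiples of $P$, with $\alpha+\alpha'+\beta+\beta'=3(P_1,P_2)$. Then
\[
\Cs\ge\frac19\big[f(\beta)+f(\alpha)+f(\alpha'+\beta')
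-\mu_1(\beta)-\mu_1(\beta')-\mu_2(\alpha)-\mu_2(\alpha')\big]-o(1).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:ach}.
\end{IEEEproof}

The scheme is not time sharing, since the first part alone supports only one degree
of freedom. A single lattice carries $B_1$ and $B_2$ across the first and third
parts, and another carries $A_1$ and $A_2$ across the second and third. Adding two
lattice codewords raises the entropy by $\mu_j/2$ per dimension of the lattice. This
is why it pays to keep the dimension small.

\section{Upper Bound on the Sum Rate}
\begin{theorem}\label{thm:ub}
For all non-zero $h_1,h_2$,
\[
\Cs\le\frac13f(P_1,P_2)-\frac49\log2
+\frac16\sum_{i=1}^2\log^+\frac{\max(h_i^2,h_i^{-2})}{2}
+O\Big(\frac1{\sqrt{\log P}}\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendices \ref{app:inv} and \ref{app:ub}.
\end{IEEEproof}

The third term is zero when
\begin{equation}
1/2\le h_1^2\le2,\qquad 1/2\le h_2^2\le 2.
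\label{box}
\end{equation}

\begin{corollary}\label{cor:gap}
If $\lambda$ is of Roth type, then $\Cs=\frac23\log P+O(1)$. If in addition
(\ref{box}) holds and $P_1=P_2$, then $\Cs$ is within 0.038 bit of
$\frac13f(P_1,P_2)-\frac49\log2$ for all large $P$.
\end{corollary}
\begin{IEEEproof}
Take $\alpha=\beta=2\alpha'=2\beta'=(P_1,P_2)$. Under (\ref{box}), the two bounds
differ by $\frac29\sum_j(\mu_j(P_1,P_2)-\log2)+o(1)$. For $P_1=P_2$, this is at most
$\frac49\log(3/\sqrt8)+o(1)$.
\end{IEEEproof}

\section{Sum Capacity at High SNR}\label{sec:cap}
In this section, we close the remaining gap on an open set of channels. The results
are collected in Table~\ref{tab}.

\begin{table}[h]
\caption{Summary of Results ($h_1h_2$ of Roth type, $P\to\infty$)}
\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
\bfseries Gains & \bfseries Power ratio $P_1/P_2$ & \bfseries Limiting gap\\
\hline
Any & Any & Bounded\\
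\hline
$1/2\le h_1^2,h_2^2\le2$ & $1$ & Below 0.038 bit\\
\hline
$1/2\le h_1^2,h_2^2\le2$ & $|h_2/h_1|$ & Below 0.004 bit\\
\hline
$1/2\le h_1^2,h_2^2\le2$ and $4/5\le|h_1h_2|\le5/4$
 & In an open interval around $|h_2/h_1|$ & Zero\\
\hline
\end{tabular}
\end{table}

\subsection{General Powers}
Let $F_1=f-\mu_1$, $F_2=f-\mu_2$, and $F_3=f-\log4$. Define
\begin{equation}
\Psi=\max\Big\{\tfrac19\big[F_1(p^1)+F_2(p^2)+F_3(p^3)\big]:\
p^1+p^2+p^3=3(P_1,P_2),\ p^1,p^2,p^3\in\mathbb{R}_+^2\Big\}.
\label{psi}
\end{equation}
The function $F_1=\log(\sqrt{S_{11}S_{12}}\,T_2)$ is strictly concave, as is $F_2$,
and $F_3$ is concave. The maximizer is therefore unique, and it scales linearly
with $P$.

If $|\lambda|<1$, let $r_1=S_{11}/S_{12}$ and $r_2=S_{22}/S_{21}$. If $|\lambda|>1$,
let $r_1,r_2$ be the reciprocals of these ratios, which amounts to renumbering the
transmitters. We call the channel \textit{regular} if $|\lambda|\neq1$ and the
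maximizer in (\ref{psi}) satisfies
\begin{equation}
1<r_1(p^1)<1.007,\qquad 1<r_2(p^2)<1.007,\qquad r_1(p^3)>1,\qquad r_2(p^3)>1.
\label{reg}
\end{equation}
Such a maximizer is interior and non-degenerate. By the implicit function theorem,
regularity is an open condition on $(h_1,h_2,P_1/P_2)$. The number 1.007 restricts
the optimized powers, which nearly equalize the aligned signals. The restriction on
the gains is much milder, as Corollary~\ref{cor:bal} shows.

\begin{theorem}\label{thm:cap}
If (\ref{box}) holds and the channel is regular, then
$\Cs\le\Psi+O(1/\sqrt{\log P})$. If $\lambda$ is also of Roth type, then
\[
\Cs=\Psi+o(1).
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is proved in Appendix \ref{app:cap}. By (\ref{reg}), $p^3$ lies
strictly between the rays $r_1=1$ and $r_2=1$. Hence $p^3=\alpha'+\beta'$ for
positive pairs with $\mu_1(\beta')=\mu_2(\alpha')=\log2$. Apply
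Theorem~\ref{thm:ach} with $\beta=p^1$ and $\alpha=p^2$.
\end{IEEEproof}

\subsection{Balanced Powers}
\begin{corollary}\label{cor:bal}
Let (\ref{box}) hold, let $\lambda$ be of Roth type, and let $P_1/P_2=|h_2/h_1|$. Put
$\omega=\big|1-|\lambda|\big|/(1+|\lambda|)$ and $z=(\sqrt{1+8\omega^2}-1)/(4\omega)$.
Then
\begin{equation}
\Psi=\frac13\log\big[(P_1+h_2^2P_2)(h_1^2P_1+P_2)\big]-\frac49\log2
+\frac19\log\big[(1+\omega z)^2(1-\omega^2)(1-z^2)\big],
\label{closed}
\end{equation}
and $\Cs$ is within 0.004 bit of $\Psi$ for all large $P$. If
$4/5\le|\lambda|\le5/4$, the channel is regular and $\Cs=\Psi+o(1)$.
\end{corollary}
\begin{IEEEproof}
Number the transmitters so that $r_1=S_{11}/S_{12}$. For $p=((1-u)P_1,(1+u)P_2)$,
\[
F_1(p)=f(P_1,P_2)-\log2+\tfrac12\log\big[(1+\omega u)^2(1-\omega^2)(1-u^2)\big],
\qquad r_1(p)=\frac{(1-u)(1+\omega)}{(1+u)(1-\omega)}.
\]
The maximum of $F_1$ over $u$ is attained when $u=\omega(1-2u^2)$, that is, at $u=z$.
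Let $p^1,p^2,p^3$ correspond to $u=z,-z,0$. Use the coordinates $(p_1/P_1,p_2/P_2)$.
Each $F_l$ is stationary at $p^l$ along $(1,-1)$ and satisfies
$F_l(tp)=F_l(p)+2\log t$, so its gradient at $p^l$ is $(1,1)$. Thus
$(p^1,p^2,p^3)$ is the maximizer, which gives (\ref{closed}).

We have $r_1(p^3)=r_2(p^3)=(1+\omega)/(1-\omega)>1$, so $\Cs\ge\Psi-o(1)$ as in
Theorem~\ref{thm:cap}. Comparing with $u=\omega$, the last term of (\ref{closed}) is
at least $\frac29\log(1-\omega^4)$. Since $\omega\le1/3$, Theorem~\ref{thm:ub} gives
the gap of 0.004 bit. Finally, if $4/5\le|\lambda|\le5/4$, then $\omega\le1/9$ and
\[
0<r_1(p^1)-1=r_2(p^2)-1=\frac{4\omega z^2}{(1+z)(1-\omega)}
\le\frac{4\omega^3}{1-\omega}\le\frac1{162}<0.007.
\]
\end{IEEEproof}

The last case includes channels with low interference ($h_1^2,h_2^2<1$), mixed
interference ($h_1^2<1<h_2^2$), and strong interference ($h_1^2,h_2^2>1$).

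\section{Conclusions}
We found the high-SNR sum capacity of the real 2 $\times$ 2 GIN, including its
constant term, for regular channels that satisfy (\ref{box}) and have $h_1h_2$ of
Roth type. It is approached by sending all 4 private messages on two lattices, each
spanning about two thirds of the time slots. Outside this set we have only the bounds
of Theorems \ref{thm:ach} and \ref{thm:ub}. The constant in (\ref{reg}) has not been
optimized, and we give no rate of convergence in Theorem~\ref{thm:ach}. The converse
uses the fact that the gains are real, and does not cover complex channels.

\appendices
\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}
\noindent{\em Signals:} Fix a small rational $\epsilon>0$ and a large $n$. Split $n$
slots into sets $J_1,J_2,J_3$ with $|J_1|=|J_2|=(\frac13-\epsilon)n$. Let
$k=(\frac23+\epsilon)n$. Let $\bb_1,\bb_2\in\mathbb{R}^{J_1\cup J_3}$ and
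$\ba_1,\ba_2\in\mathbb{R}^{J_2\cup J_3}$ have independent centered Gaussian entries,
and set
\[
X_i=\bb_i/h_{1i}+\ba_i/h_{2i}.
\]
Choose the variances so that the first term has power $\beta_i$ on $J_1$ and
$\beta_i'$ on $J_3$, and the second has power $\alpha_i$ on $J_2$ and $\alpha_i'$ on
$J_3$. Then scale all of them by $1-O(\epsilon)$ to meet the power constraints. With
$\bs=\bb_1+\bb_2$ and $\bs'=\ba_1+\ba_2$,
\[
Y_1=\bs+(\ba_1+\lambda\ba_2)/h_1+Z_1,\qquad
Y_2=\bs'+(\bb_2+\lambda\bb_1)/h_2+Z_2 .
\]
Write $\hh$ for differential entropy and $I_j=I(X_1,X_2;Y_j)$. Define $v_A,v_B$ by
\begin{equation}
\begin{aligned}
\log(v_Bv_A^2)&=\hh(\bs,\ba_1,\ba_2|Y_1)=\hh(\bs)+\hh(\ba_1)+\hh(\ba_2)-I_1,\\
\log(v_Av_B^2)&=\hh(\bs',\bb_1,\bb_2|Y_2)=\hh(\bs')+\hh(\bb_1)+\hh(\bb_2)-I_2.
\end{aligned}
\label{vol}
\end{equation}
In this appendix, $\asymp$, $\lesssim$ and $\gtrsim$ hide constants that may depend on
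$n$ and $\epsilon$, but not on $P$. From (\ref{vol}),
$v_A\asymp v_B\asymp P^{(3k-n)/6}=P^{(1/3+\epsilon)n/2}$.

Let $\Lambda_A\subset\mathbb{R}^{J_2\cup J_3}$ and
$\Lambda_B\subset\mathbb{R}^{J_1\cup J_3}$ be independent Haar-random lattices of
covolumes $v_A$ and $v_B$. The time sharing variable $Q$ consists of the two lattices
and the residues $\ba_i\bmod\Lambda_A$, $\bb_i\bmod\Lambda_B$, $i=1,2$. Given $Q$, the
four signals are independent. Use one random codebook for each. Each receiver decodes
its two messages as in a multiple access channel and treats the rest as noise. This
achieves
\begin{equation}
nR_A=I(\ba_1,\ba_2;Y_1|Q)=I_1-I(Q;Y_1)-I(\bs;\bs+Z_1|Q),
\label{RA}
\end{equation}
and the corresponding rate $R_B$.

\noindent{\em Averaging over the lattices:} We use the formulas of Siegel
\cite{Siegel} and Rogers \cite{Rogers}. For a Haar-random lattice of covolume $v$ in
$\mathbb{R}^k$, $k\ge3$, and non-negative Borel functions $F$,
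\begin{equation}
\E\sum_{w\in\Lambda\setminus\{0\}}F(w)=\frac1v\int F,\qquad
\E\sum_{\substack{w_1,w_2\in\Lambda\\ \text{linearly independent}}}F(w_1,w_2)
=\frac1{v^2}\iint F.
\label{SR}
\end{equation}
For a vector $W$ reduced modulo an independent lattice $\Lambda$ of covolume $v$, let
\[
\mathcal{E}(W|Y)=\log v-\hh(W\bmod\Lambda\,|\,Y,\Lambda)
=\E\log\Big[v\sum_{w\in\Lambda}p(W+w|Y)\Big],
\]
where $p$ denotes a density. The residues of $(\bb_1,\bb_2)$ are equivalent to those
of $(\bs,\bb_1)$. The chain rule therefore gives
\begin{align*}
I(\bs;\bs+Z_1|Q)&\le H(\bs\,|\,\bs\bmod\Lambda_B,\Lambda_B)
=\hh(\bs)-\log v_B+\mathcal{E}(\bs),\\
I(Q;Y_1)&\le\mathcal{E}(\bs,\ba_1,\ba_2|Y_1)+\mathcal{E}(\bb_1|\bs),
\end{align*}
where the triple is reduced modulo $\Lambda_B\times\Lambda_A^2$. The densities
$p(\bs)$ and $p(\bb_1|\bs)$ are $\lesssim P^{-k/2}$, and $v_BP^{-k/2}\to0$. By
Jensen's inequality and (\ref{SR}), $\mathcal{E}(\bs)$ and $\mathcal{E}(\bb_1|\bs)$
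tend to 0.

A non-zero dependent pair in $\Lambda_A^2$ has the form $(q_1w,q_2w)$, with
$w\in\Lambda_A\setminus\{0\}$ and $q=(q_1,q_2)$ coprime, uniquely up to sign. Let
$\ba_q=q_2\ba_1-q_1\ba_2$. Jensen's inequality and (\ref{SR}) give
\begin{equation}
\mathcal{E}(\bs,\ba_1,\ba_2|Y_1)\le\E\log\big[v_Bv_A^2\,p(\bs,\ba_1,\ba_2|Y_1)+1+\Xi\big],
\label{jensen}
\end{equation}
where
\[
\Xi=v_B\,p(\bs|Y_1)+v_A^2\,p(\ba_1,\ba_2|Y_1)+\sum_qv_A\,p(\ba_q|Y_1)
+\sum_qv_Bv_A\,p(\bs|Y_1)\,p(\ba_q|Y_1,\bs).
\]
We bound each Gaussian density in $\Xi$ by its maximum. Let
$\|q\|=\max(|q_1|,|q_2|)$. Given $Y_1$, the variance of an entry of $\bs$ is
$\gtrsim P$ on $J_3$ and $\gtrsim1$ on $J_1$. The covariance matrix of an entry of
$(\ba_1,\ba_2)$ is $\gtrsim PI$ on $J_3$ and $\gtrsim I$ on $J_2$. Since
$|J_3|=(\frac13+2\epsilon)n$, the first three terms of $\Xi$ are
$\lesssim P^{-\epsilon n/2}$, $P^{-\epsilon n}$, and
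$P^{-\epsilon n/2}\sum_q\|q\|^{-k}$, respectively.

Given $(Y_1,\bs)$, only $\ba_1+\lambda\ba_2$ is observed, in noise of constant
variance. So each entry of $\ba_q$ has conditional variance
\[
\gtrsim P(q_1+\lambda q_2)^2+\|q\|^2\gtrsim P\|q\|^{-2-2\epsilon}+\|q\|^2
\ge P^{1/(2+2\epsilon)}\|q\|^{\epsilon/(1+\epsilon)},
\]
by (\ref{roth}) and the weighted AM--GM inequality. The last term of $\Xi$ is thus
\[
\lesssim P^{n/6-k/(4+4\epsilon)}\sum_q\|q\|^{-k\epsilon/(2+2\epsilon)}.
\]
The exponent of $P$ is negative, and the sum converges for large $n$. Hence
$\Xi\le1$ for large $P$.

By (\ref{vol}), the logarithm of the first term inside the bracket of (\ref{jensen})
is distributed as $(3k-\chi^2_{3k})/2$. Therefore (\ref{jensen}) is at most
$\log3+\sqrt{3k/2}$.

\noindent{\em Sum rate:} For large $P$, (\ref{RA}) now gives
$nR_A\ge I_1-\hh(\bs)+\log v_B-O(\sqrt n)$. The same argument applies to $R_B$.
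Substituting (\ref{vol}),
\[
3n(R_A+R_B)\ge2I_1+2I_2-[2\hh(\bs)-\hh(\bb_1)-\hh(\bb_2)]
-[2\hh(\bs')-\hh(\ba_1)-\hh(\ba_2)]-O(\sqrt n).
\]
Each slot contributes at least $f$ of its total power pair to $2I_1+2I_2$. It
contributes $\mu_1$ of its $B$ powers to the first bracket if it is in $J_1\cup J_3$,
and $\mu_2$ of its $A$ powers to the second if it is in $J_2\cup J_3$. The net
contribution of every slot is $2\log P+O(1)$. We obtain the stated rate up to
$O(\epsilon)+O(n^{-1/2})$. Let $P\to\infty$, then $n\to\infty$, and then
$\epsilon\to0$.

\section{An Inverse Theorem for Aligned Interference}\label{app:inv}
Let $(X_1,\Omega_1)$ and $(X_2,\Omega_2)$ be independent pairs. Here
$X_i\in\mathbb{R}^n$ is bounded and $\Omega_i$ is side information. Let
$\Omega=(\Omega_1,\Omega_2)$ and $Z\sim N(0,I)$. For a matrix $\Gamma\succeq0$, define
\[
g_i(\Gamma)=I(X_i;\Gamma^{1/2}X_i+Z|\Omega_i),\qquad
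s(\Gamma)=I(X_1+X_2;\Gamma^{1/2}(X_1+X_2)+Z|\Omega).
\]
Let $M_i(\Gamma)$ and $M_s(\Gamma)$ be the minimum mean square error matrices of
$X_i$ and $X_1+X_2$ in these channels. They are continuous and decreasing in
$\Gamma$. By \cite{PV}, $\nabla g_i=M_i/2$ and $\nabla s=M_s/2$. Define
\[
g=\tfrac12(g_1+g_2),\qquad \delta(\Gamma)=s(\Gamma)-g(\Gamma),\qquad
\Delta(\Gamma)=s(\Gamma)-g(2\Gamma),\qquad \Phi=\delta+\Delta,
\]
\[
D(\Gamma)=2\Gamma^{1/2}\,\nabla g(\Gamma)\,\Gamma^{1/2},\qquad
\Theta(\Gamma)=2\Gamma^{1/2}\,\nabla\Phi(\Gamma)\,\Gamma^{1/2}.
\]
The quantity $\Delta$ is the deficit in the linear form of the EPI. Since
$\Gamma^{1/2}M_i\Gamma^{1/2}\preceq I$, we have $0\preceq D\preceq I$, and
\begin{equation}
\frac{d}{dt}g(t\Gamma)=\frac{\tr D(t\Gamma)}{2t},\qquad
g_i(t\Gamma)\le g_i(\Gamma)+\frac n2\log^+t .
\label{ray}
\end{equation}
The first lemma says that $D$ is nearly a projection wherever $\Phi$ grows slowly.

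\begin{lemma}\label{lem:key}
The functions $\delta$ and $\Delta$ are non-decreasing in $\Gamma$, and
$0\le\Delta\le\delta$. Moreover,
\begin{equation}
D-D^2\preceq4\Theta.
\label{key}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Replacing $X_i$ by $\Gamma^{1/2}X_i$, it is enough to work at $\Gamma=I$. Write
$Z=N_1+N_2$ with independent $N_i\sim N(0,I/2)$. Let
\[
\phi_i=\E[Z|X_i+Z,\Omega_i],\qquad \phi_s=\E[Z|X_1+X_2+Z,\Omega],\qquad
\psi=\sum_i\E[N_i|X_i+N_i,\Omega_i].
\]
Their covariance matrices are $I-M_i(I)$, $I-M_s(I)$, and $I-M_1(2I)-M_2(2I)$. Given
$(X_1+X_2+Z,\Omega)$, each of $\phi_1,\phi_2,\psi$ has conditional mean $\phi_s$. Hence
\[
2\nabla\delta=\tfrac12\sum_i{\rm Cov}(\phi_i-\phi_s)\succeq0,\qquad
2\nabla\Delta={\rm Cov}(\psi-\phi_s)\succeq0.
\]
This proves the first statement, since $\Delta(0)=0$ and $g$ is non-decreasing.

Let $J=I-D$. Since $\E\phi_iZ^T=\E\phi_i\phi_i^T$, and the average of these two
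matrices over $i$ is $J$,
\[
D-D^2=J-J^2=\tfrac12\sum_i{\rm Cov}(\phi_i-JZ).
\]
Fix $u\in\mathbb{R}^n$. From now on $\phi_i,\phi_s,\psi$ denote inner products with
$u$, and $\|\cdot\|$ is the $L^2$ norm. Put $\bar\phi=(\phi_1+\phi_2)/2$ and
\[
e_1=\tfrac14\|\phi_1-\phi_2\|^2,\qquad e_2=\|\bar\phi-\phi_s\|^2,\qquad
e_3=\|\psi-\phi_s\|^2 .
\]
Then $u^T\Theta u=e_1+e_2+e_3$ and $u^T(D-D^2)u=e_1+\|\bar\phi-u^TJZ\|^2$.

The variables $\tilde\phi_i=\phi_i-\E[\phi_i|Z]$ are orthogonal, because $\phi_1$ and
$\phi_2$ are independent given $Z$. So
\[
\|\bar\phi-\E[\bar\phi|Z]\|^2=\tfrac14\|\tilde\phi_1-\tilde\phi_2\|^2\le e_1 .
\]
Expand $\E[\bar\phi|Z]=\sum_{m\ge1}H_m(Z)$ by Hermite degree. Here $H_1(Z)=u^TJZ$. We
have $\|\E[H_m(Z)|N_i]\|^2=2^{-m}\|H_m\|^2$. Thus the squared distance from
$\E[\bar\phi|Z]$ to the functions of the form $a(N_1)+b(N_2)$ is
$\sum_m(1-2^{1-m})\|H_m\|^2$. Now $\E[\psi|N_1,N_2]$ has this form, and
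$\E[\bar\phi|N_1,N_2]=\E[\bar\phi|Z]$. Therefore
\[
\sum_{m\ge2}\|H_m\|^2\le2\|\bar\phi-\psi\|^2\le4(e_2+e_3).
\]
Altogether, $u^T(D-D^2)u\le2e_1+4e_2+4e_3\le4u^T\Theta u$.
\end{IEEEproof}

From here on, $c=\frac12\log2$ and $L=\sqrt{\log P}$, and $\Pi_\V$ is the orthogonal
projection onto a subspace $\V$. The block length $n$ is a multiple of 3. The
constants in $O(\cdot)$ do not depend on $n$ or $P$.

\begin{lemma}\label{lem:inv}
Suppose that
\begin{enumerate}
\item[(a)] $\E|X_i|^2=O(nP)$ for $i=1,2$, and $\Delta(I)=O(n)$;
\item[(b)] $g(I)\ge\frac n6\log P-O(n)$;
\item[(c)] $2g(I)\le2g(\Gamma)+\frac12\log\det\big(I+M_1(\Gamma)+M_2(\Gamma)\big)+O(n)$,
uniformly in $\Gamma\succeq0$.
\end{enumerate}
Then, for large $P$, there is a subspace $\V$ with $\dim\V\le n/3$ such that
\[
\Delta(I)\ge c\,(n-\dim\V)+\delta(P^{-1/2}\Pi_\V)-O(n/L).
\]
\end{lemma}
\begin{IEEEproof}
By (a) and (\ref{ray}), $\Phi(I)=2\Delta(I)+g(2I)-g(I)=O(n)$.

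{\em Step 1: A point where $D$ is small.} Let $\Gamma_+$ minimize
$g+L\Phi-\frac38\log\det\Gamma$ over $0\prec\Gamma\preceq I$. A minimizer exists
because the last term blows up at singular matrices. Every small decrease of
$\Gamma_+$ is feasible, so $D+L\Theta\preceq\frac34I$ at $\Gamma_+$. By (\ref{key}),
each eigenvalue $d$ of $D(\Gamma_+)$ satisfies $d+\frac L4d(1-d)\le\frac34$. This
forces $d\le4/L$. Since the $M_i$ are decreasing,
\begin{equation}
g(2\Gamma_+)-g(\Gamma_+)\le\tfrac12\tr D(\Gamma_+)\le2n/L.
\label{small}
\end{equation}
Compare the objective at $\Gamma_+$ and at $I$, and use (c) with
$M_i(\Gamma_+)\preceq\Gamma_+^{-1}$. This gives
\[
-\tfrac38\log\det\Gamma_+\le g(I)-g(\Gamma_+)+L\Phi(I)
\le-\tfrac14\log\det\Gamma_++O(nL).
\]
Hence
\begin{equation}
-\log\det\Gamma_+=O(nL).
\label{det}
\end{equation}

{\em Step 2: A lower point where $D$ is large.} Let $\Gamma_-$ minimize
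$g-L\Phi-L^{-2}\log\det\Gamma$ over $0\prec\Gamma\preceq\Gamma_+$. By (a),
$g(\Gamma_+/P)=O(n)$. Comparing the objective at $\Gamma_-$ and at $\Gamma_+/P$ gives
\begin{equation}
g(\Gamma_-)=O(nL).
\label{cheap}
\end{equation}
Let $r$ be the rank of $\Gamma_+-\Gamma_-$. For $w$ in the range of this matrix,
$\Gamma_-+tww^T$ is feasible for small $t>0$. So, at $\Gamma_-$, the form $D-L\Theta$
is positive definite on a subspace of dimension $r$. By (\ref{key}), so is
$D-\frac L4(D-D^2)$. Therefore $D(\Gamma_-)$ has at least $r$ eigenvalues above
$1-4/L$.

The matrix $t(I-D(t\Gamma_-))$ is the average over $i$ of the conditional Fisher
information matrices of $\Gamma_-^{1/2}X_i+Z/\sqrt t$. Adding noise decreases Fisher
information. Thus $I-D(t\Gamma_-)\preceq2(I-D(\Gamma_-))$ for $\frac12\le t\le1$, and
(\ref{ray}) gives
\begin{equation}
g(\Gamma_-)-g(\Gamma_-/2)\ge c\,r\,(1-8/L).
\label{large}
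\end{equation}
By (\ref{small}), (\ref{large}), and the monotonicity of $\Delta$ and $\delta$,
\begin{equation}
\Delta(I)\ge\Delta(\Gamma_+)\ge\delta(\Gamma_+)-\frac{2n}L
\ge\delta(\Gamma_-/2)-\frac{2n}L\ge\Delta(\Gamma_-/2)+c\,r-O(n/L).
\label{chain}
\end{equation}

{\em Step 3: The rank is at least $2n/3-O(n/L)$.} The $l$th largest eigenvalue of
$\Gamma_-$ is at least the $(l+r)$th largest of $\Gamma_+$. Let
$\Gamma'=\Gamma_-+I/P$. By (\ref{det}), $-\log\det\Gamma'\le r\log P+O(nL)$. The matrix
$M=M_1(\Gamma_-)+M_2(\Gamma_-)$ satisfies $\tr(\Gamma_-M)\le2n$ and $\tr M=O(nP)$. So
\[
\log\det(I+M)\le\tr\big(\Gamma'(I+M)\big)-\log\det\Gamma'\le r\log P+O(nL).
\]
Now (b), (c), and (\ref{cheap}) give $r\ge2n/3-O(n/L)$.

{\em Step 4: The subspace.} Let $\V$ be spanned by the eigenvectors of $\Gamma_-$ with
eigenvalue at least $P^{-1/4}$. By (\ref{det}), only $O(n/L)$ eigenvalues of
$\Gamma_+$ are below $P^{-1/4}$. Hence $r\ge n-\dim\V-O(n/L)$. By (\ref{cheap}) and
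telescoping, there is an integer $1\le j\le\frac14\log_2P$ with
$g(2^{1-j}\Gamma_-)-g(2^{-j}\Gamma_-)=O(n/L)$. For this $j$,
\[
\Delta(\Gamma_-/2)\ge\Delta(2^{-j}\Gamma_-)\ge\delta(2^{-j}\Gamma_-)-O(n/L)
\ge\delta(P^{-1/2}\Pi_\V)-O(n/L).
\]
Substitute this in (\ref{chain}). If $\dim\V>n/3$, replace $\V$ by any of its
subspaces of dimension $n/3$ and use Step 3.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:ub}}\label{app:ub}
Consider a reliable code with input $X=(X_1,X_2)$. Take its length $n$ so large that
the terms from Fano's inequality are at most $n/L$. We may assume that $\E X_i=0$. We
may also assume that $R_A+R_B\ge\frac23\log P-O(1)$, since otherwise the upper bounds
in Theorems \ref{thm:ub} and \ref{thm:cap} already hold.

For use in Appendix \ref{app:cap}, we allow a genie signal $G=(G_1,G_2)$. Each $G_i$
is an observation of $X_i$ through its own independent noise, and $I(X;G)=O(n)$. Apply
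the definitions of Appendix \ref{app:inv} to the vectors $h_{1i}X_i$, with
$\Omega_i=(A_i,G_i)$. Let $\zeta_1=\frac12\sum_i\log^+(h_{2i}^2/(2h_{1i}^2))$.

\begin{lemma}\label{lem:rx}
There is a subspace $\V$ with $\dim\V\le n/3$ such that
\begin{align*}
n(2R_A+R_B)\le{}&2I(X;Y_1|G)+I(X;G)+I(A;G)+n\zeta_1\\
&-2c\,(n-\dim\V)-2\delta(P^{-1/2}\Pi_\V)+O(n/L).
\end{align*}
\end{lemma}
\begin{IEEEproof}
By Fano's inequality and (\ref{ray}), up to terms $O(n/L)$,
\begin{align*}
nR_A&\le I(A;G)+I(A;Y_1|G)=I(A;G)+I(X;Y_1|G)-s(I),\\
nR_B&\le\sum_iI(X_i;h_{2i}X_i+Z_2|A_i)\le I(X;G|A)+2g(2I)+n\zeta_1 .
\end{align*}
Since $I(X;G|A)=I(X;G)-I(A;G)$, we get
\begin{equation}
n(2R_A+R_B)\le2I(X;Y_1|G)+I(X;G)+I(A;G)+n\zeta_1-2\Delta(I)+O(n/L).
\label{basic}
\end{equation}
It remains to check the conditions of Lemma \ref{lem:inv}. As $\Delta\ge0$,
(\ref{basic}) gives $2R_A+R_B\le\log P+O(1)$. By symmetry, $R_A+2R_B\le\log P+O(1)$.
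With the assumed sum rate, both $R_A$ and $R_B$ equal $\frac13\log P+O(1)$. Then
(\ref{basic}) gives (a), and the bound on $nR_B$ with (\ref{ray}) gives (b).

For (c), note that $2g(I)\le H(B)\le I(X;Y_2|A)+O(n)$. Reveal $G$ and the two
observations that define $g_1(\Gamma)$ and $g_2(\Gamma)$, with independent noises.
Given $A$, they carry information at most $O(n)+2g(\Gamma)$. The mean square error
matrix of $Y_2$ is then $I+\sum_i(h_{2i}/h_{1i})^2M_i(\Gamma)$. The Gaussian bound on
entropy gives (c).
\end{IEEEproof}

Now use Lemma \ref{lem:rx} with no genie. Since $\delta\ge0$ and $\dim\V\le n/3$,
\[
2R_A+R_B\le\log(1+P_1+h_2^2P_2)+\zeta_1-\tfrac23\log2+O(1/L).
\]
Add the corresponding inequality for $Rx_2$ and divide by 3. This proves
Theorem~\ref{thm:ub}.

\section{Proof of the Upper Bound in Theorem \ref{thm:cap}}\label{app:cap}
Number the transmitters so that $r_1=S_{11}/S_{12}$ and $r_2=S_{22}/S_{21}$. By
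(\ref{box}), $\zeta_1=0$, and likewise at $Rx_2$. We give each receiver a weak genie on
a subspace that carries almost none of its desired messages. What this genie reveals
is paid for by the $\delta$ term of Lemma~\ref{lem:rx} at the other receiver. Let
\[
\kappa=\frac1{134},\qquad \rho=\frac{1-2\kappa}{64}=\frac{33\kappa}{16},\qquad
\Sigma_i=\E X_iX_i^T+4\sqrt P\,I,\qquad K_j=\sum_ih_{ji}^2\Sigma_i .
\]
We write $\KL(W|\Omega)$ for the conditional relative entropy of $W$ from a standard
Gaussian vector. All noises $N$ below are standard Gaussian and independent.

\noindent{\em Choice of subspaces:} Every subspace $\V$ has a basis $(w_l)$ that is
orthogonal for both $\Sigma_1$ and $\Sigma_2$. Let $\xi_i$ have entries
$\xi_{il}=w_l^TX_i/\sqrt{w_l^T\Sigma_iw_l}$, so that $\E\xi_i\xi_i^T\preceq I$. Define
\[
O_\V=(\xi_1+N_1,\xi_2+N_2),\qquad \varepsilon_1(\V)=I(X;O_\V|A),\qquad
\varepsilon_2(\V)=I(X;O_\V|B),
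\]
\[
\sigma_j(\V)=c\,(n/3-\dim\V)+\rho\,\varepsilon_j(\V).
\]
Choose $\V_j$ to minimize $\sigma_j$ over $\dim\V\le n/3$, up to an error $n/L$.

\noindent{\em Two genies for $Rx_1$:} Use the basis of $\V_2$, and let
$x_l=h_{11}^2w_l^T\Sigma_1w_l/(h_{12}^2w_l^T\Sigma_2w_l)$. Define
\[
m(x)=\max_{1-\kappa\le y\le1}\log\frac{(1+x)\sqrt y}{1+xy}.
\]
This function is non-decreasing, and $0\le m<0.01$. Let $y_l$ attain $m(x_l)$. We use
genies with entries $\sqrt{t_{il}}\,\xi_{il}+\sqrt{1-t_{il}}\,N_{il}$, where
\[
(t_{1l},t_{2l})=(1-y_l,\,0)\ \text{ for the weak genie }G,\qquad
(t_{1l},t_{2l})=\Big(\frac12,\,1-\frac1{2y_l}\Big)\ \text{ for the strong genie }G'.
\]
In both cases $0\le t_{il}\le\frac12$ and $(1-t_{1l})/(1-t_{2l})=y_l$. The next three
bounds hold for both genies. First, the entries have second moment at most 1, so
\[
I(X;G)\le-\tfrac12\sum_{i,l}\log(1-t_{il})-\KL(G).
\]
Second, by linear estimation, $I(X;Y_1|G)$ is at most its value for independent inputs
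$X_i\sim N(0,\Sigma_i)$. For these inputs,
${\rm Cov}(X_i|G_i)\succeq\Sigma_i/2\succeq2\sqrt PI$, so removing $Z_1$ from $Y_1$
changes $\hh(Y_1|G)$ by $O(n/\sqrt P)$. Let $\tilde Y=Y_1-Z_1$. The triples
$(G_{1l},G_{2l},w_l^T\tilde Y)$ are independent over $l$. Thus
$I(G;\tilde Y)\ge\sum_lI(G_{1l},G_{2l};w_l^T\tilde Y)$, which gives
\[
2I(X;Y_1|G)\le\log\det K_1+\sum_l\log\frac{(1-t_{1l})x_l+1-t_{2l}}{1+x_l}+O(n/L).
\]
Third, adding these two bounds,
\begin{equation}
2I(X;Y_1|G)+I(X;G)\le\log\det K_1-\sum_lm(x_l)-\KL(G)+O(n/L).
\label{gauss}
\end{equation}
Let
\[
E_1=n(2R_A+R_B)-\log\det K_1+\sum_lm(x_l)+\tfrac43cn,\qquad e=\KL(G_1'|A).
\]

\noindent{\em The strong genie:} $G'$ is a degraded version of $O_{\V_2}$, and $A$ is
independent of $B$. So $I(A;G')\le I(A;G'|B)\le\varepsilon_2(\V_2)$. Also,
$\KL(G')\ge\KL(G_1')\ge e-I(A;G')$. Lemma \ref{lem:rx} and (\ref{gauss}) give
\begin{equation}
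E_1\le2\varepsilon_2(\V_2)-e+O(n/L).
\label{strong}
\end{equation}

\noindent{\em The weak genie:} Here $G_2$ is pure noise. The signal $G_1$ can be
generated from $\sqrt{2\kappa}\,G_1'+\sqrt{1-2\kappa}\,N$ by a channel that preserves
the standard Gaussian law. The EPI and data processing therefore give
\begin{equation}
\KL(G|W)\le2\kappa\,\KL(G_1'|W)
\label{sdpi}
\end{equation}
whenever $(X,W)$ is independent of the genie noises. In particular,
$I(A;G)\le2\kappa e$.

Let $\V$ be the subspace given by Lemma \ref{lem:rx} for this genie, and let
$\delta_0=\delta(P^{-1/2}\Pi_\V)$. We bound $\varepsilon_1(\V)$ in terms of $\delta_0$.
With $(w_l)$ now denoting the basis of $\V$, let
\[
\Gamma_i=\sum_l\frac{w_lw_l^T}{h_{1i}^2\,w_l^T\Sigma_iw_l},\qquad
\Gamma=\sum_l\frac{w_lw_l^T}{\min_ih_{1i}^2\,w_l^T\Sigma_iw_l}.
\]
The matrix $\Gamma_i$ is the inverse on $\V$ of $h_{1i}^2\Pi_\V\Sigma_i\Pi_\V$. Hence
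$\Gamma_i\preceq\Gamma\preceq\Gamma_1+\Gamma_2\preceq P^{-1/2}\Pi_\V$. At $t\Gamma$ with
$t\le1$, each coordinate $l$ is observed with SNR at most 1 for at least one
transmitter. Linear estimation gives
$D(t\Gamma)\preceq\frac12(\frac12+1)I=\frac34I$. By (\ref{key}), $D\preceq16\Theta$
along this ray. Integrating over $t$,
\[
I(X;O_\V|A,G)=g_1(\Gamma_1)+g_2(\Gamma_2)\le2g(\Gamma)\le32\Phi(\Gamma)\le64\delta_0 .
\]
By (\ref{sdpi}) with $W=(A,O_\V)$,
\[
I(G;O_\V|A)\le\KL(G|A,O_\V)\le2\kappa\big(e+\varepsilon_1(\V)\big).
\]
The left sides of these two inequalities sum to $\varepsilon_1(\V)$. So
$\delta_0\ge\rho\,\varepsilon_1(\V)-\kappa e/32$. Lemma \ref{lem:rx}, (\ref{gauss}), and
the choice of $\V_1$ now give
\begin{equation}
E_1\le2\kappa e-2\sigma_1(\V)+\frac{\kappa e}{16}+O(n/L)
\le\rho\,e-2\sigma_1(\V_1)+O(n/L).
\label{weak}
\end{equation}

\noindent{\em Combining the bounds:} Add $\rho$ times (\ref{strong}) to (\ref{weak}):
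\[
(1+\rho)E_1\le2\rho\,\varepsilon_2(\V_2)-2\rho\,\varepsilon_1(\V_1)
-2c\,(n/3-\dim\V_1)+O(n/L).
\]
Define $E_2$ in the same way for $Rx_2$, using the subspace $\V_1$ and interchanging
the transmitters. In the sum of the two bounds, the $\varepsilon_j$ terms cancel:
\begin{equation}
E_1+E_2\le-\frac{2c}{1+\rho}\sum_j(n/3-\dim\V_j)+O(n/L).
\label{cancel}
\end{equation}

\noindent{\em Reduction to three power pairs:} Diagonalize simultaneously, as
$\Sigma_i=U\,{\rm diag}(p_{i1},\dots,p_{in})\,U^T$ with unit columns in $U$. Let
$p_l=(p_{1l},p_{2l})$. Then $\sum_lp_{il}\le n(P_i+4\sqrt P)$. By Hadamard's inequality,
$\log\det(K_1K_2)\le\sum_lf(p_l)$.

Order the pairs so that $r_1(p_l)$ is non-decreasing in $l$. Then $r_2(p_l)$ is
non-increasing. By the Courant--Fischer theorem, the $l$th smallest of the $x_l$ is at
least $r_1(p_l)$. Hence
\[
\sum_lm(x_l)\ge\sum_{l\le n/3}m(r_1(p_l))-0.01\,(n/3-\dim\V_2).
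\]
The same bound holds at $Rx_2$ with $r_2$, $\V_1$, and the indices $l>2n/3$. Since
$2c/(1+\rho)>0.01$, (\ref{cancel}) gives
\begin{equation}
3n(R_A+R_B)\le\sum_{l=1}^nf(p_l)-\sum_{l\le n/3}m(r_1(p_l))
-\sum_{l>2n/3}m(r_2(p_l))-\frac{4n}3\log2+O(n/L).
\label{scalar}
\end{equation}

Let $(p^1,p^2,p^3)$ be the maximizer in (\ref{psi}), and let $y_j^*=1/r_j(p^j)$. By
(\ref{reg}), $y_j^*\in[1-\kappa,1]$. Using $y_1^*$ in the definition of $m$,
\[
f(p)-\log2-m(r_1(p))\le\tilde F_1(p):=\log\frac{(y_1^*S_{11}+S_{12})\,T_2}{2\sqrt{y_1^*}}.
\]
Define $\tilde F_2$ symmetrically. The functions $\tilde F_1,\tilde F_2,F_3$ are concave
and increasing, and each grows by $2\log t$ when $p$ is scaled by $t$. Apply Jensen's
inequality to each third of the indices in (\ref{scalar}). This shows that $R_A+R_B$ is
at most $O(1/L)$ plus the value of (\ref{psi}) with $\tilde F_1,\tilde F_2$ in place of
$F_1,F_2$.

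By the AM--GM inequality, $\tilde F_j\ge F_j$, with equality at $p^j$. So these two
functions have the same value and gradient at $p^j$. The triple $(p^1,p^2,p^3)$ thus
satisfies the optimality conditions of the modified concave problem, whose value is
again $\Psi$. Hence $R_A+R_B\le\Psi+O(1/\sqrt{\log P})$.

\end{document}
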